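\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}

\title{Minimax Regret of Performative Prediction Under Performative Constraints with Arbitrary Distribution Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, a deployed model changes the data on which it is judged. Requirements such as capacity limits and caps on group error rates are judged on the same data, so the constraints are performative too. Existing guarantees under constraints assume a parametric distribution map or a weak performative effect. This paper determines the minimax rate when the distribution map is arbitrary. The performative optimum cannot be learned in this generality, so we use the benchmark of performative stability: the best model that is feasible in hindsight on the induced data. This benchmark is known to be unattainable against an adversary. We show that it is attainable against every distribution map. For a convex loss and $m$ convex constraints, a primal-dual bisection algorithm has regret and constraint violations $\widetilde{\mathcal O}(T^{(m+1)/(m+2)})$ over a horizon $T$, in any dimension and without Slater's condition. For a strongly convex loss under Slater's condition, the rate is $\widetilde{\mathcal O}(T^{(m+3)/(m+5)})$. We prove that both exponents are optimal for every $m\ge1$, the second even when the performative effect is arbitrarily weak. Thus a single performative constraint rules out $\sqrt T$ regret, and no algorithm finds an $\epsilon$-stable mixture from $\mathrm{poly}(m,1/\epsilon)$ samples.
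\end{abstract}

\section{Introduction}

Decisions based on a statistical model often change the population that the model describes. New road capacity attracts traffic, and a published credit rule changes the applications that a bank receives. \citet{perdomo20} called this \emph{performative prediction} and described it by a distribution map $\D$: deploying the model $\theta$ produces data from $\D(\theta)$.

Most applications also impose inequality constraints. \citet{yan23} studied them with a primal-dual method and gave $\mathcal O(\sqrt T)$ bounds on regret and constraint violations. Their algorithm assumes that $\D$ is a location family and that the constraints are known functions of $\theta$. In practice the form of $\D$ is seldom known, and the constraints depend on the data. Capacity must cover the demand that it attracts, and a fairness requirement must hold for the applicants who actually apply. We call such constraints \emph{performative}.

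Without constraints, assumptions on $\D$ have recently been removed. \citet{farina26a} showed that, for every distribution map, the iterates of a no-regret algorithm form a performatively stable mixture: no model does better on the data that they induce. Under performative constraints, the corresponding goal is to satisfy the constraints on the induced data and to do as well as every model that also satisfies them. The reduction to online learning is no longer available, because \citet{mannor09} proved that this goal is unattainable against an adversary, even with one constraint.

This leaves three questions. \emph{Are sublinear regret and sublinear violations possible for every distribution map? If so, does the $\sqrt T$ rate survive? Do strong convexity, strict feasibility, or weak performativity change the answer?} We settle them up to logarithmic factors, for each fixed number $m$ of performative constraints. Our contributions are as follows.
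\begin{itemize}
\item We give an algorithm whose regret and violations are $\widetilde{\mathcal O}(T^{(m+1)/(m+2)})$ for every distribution map, including discontinuous ones. The bound does not depend on the dimension and needs no Slater point. With a strongly convex loss and a Slater point, it becomes $\widetilde{\mathcal O}(T^{(m+3)/(m+5)})$ (Theorem~\ref{thm:upper}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). The second one holds for a fixed quadratic loss, linear constraints, and a distribution map with an arbitrarily small Lipschitz constant. The corresponding sample complexities of finding an $\epsilon$-stable mixture are $\widetilde\Theta(\epsilon^{-(m+1)})$ and $\widetilde\Theta(\epsilon^{-(m+3)/2})$ (Corollary~\ref{cor:samples}).
\item We show that no algorithm can keep regret and violations below a sublinear bound at all horizons simultaneously (Theorem~\ref{thm:horizon}).
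\end{itemize}
The upper and lower bounds have the same source. For a fixed Lagrange multiplier, gradient descent finds a stable mixture quickly. Mixtures obtained at distant multipliers cannot in general be combined, so finding the multiplier is a noisy fixed-point problem in dimension $m$.

\subsection{Related Work}

Retraining and stochastic gradient methods reach stable points when the loss is strongly convex and $\D$ has a small Lipschitz constant \citep{perdomo20,mendler20,drusvyatskiy23}. Beyond that regime, computing a single stable model is PPAD-complete \citep{anagnostides26}. Mixtures avoid this difficulty in the unconstrained problem. They achieve regret $\mathcal O(\sqrt T)$ \citep{farina26a} and can be found with $\widetilde{\mathcal O}(d\log(1/\epsilon))$ deployments in dimension $d$ \citep{farina26b}. Our lower bounds show that neither result extends to performative constraints. Algorithms for the performative optimum need structure or regularity in $\D$ \citep{miller21,jagadeesan22,yan23}, and their guarantees are not comparable with ours.

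The closest formulation is that of \citet{wang23}. They define stable points under linear constraints with a decision-dependent right-hand side. They prove linear convergence of retraining when the constraint matrix has full row rank and the sensitivity is small relative to its least singular value, and they leave Slater's condition for future work. Primal-dual methods for decision-dependent problems are analyzed by \citet{wood23} and \citet{lauand26}, again under regularity conditions on $\D$. In game theory, \citet{bernasconi25} show that coupled constraints make correlated equilibria PPAD-hard, which is an analogous loss of the benefit of mixing. We know of no earlier regret bound, upper or lower, for performative constraints and arbitrary maps.

Our algorithm uses piecewise-linear approximation of set-valued maps \citep{eaves71} and divide and conquer for fixed points \citep{chen08}. Query lower bounds for fixed points with exact evaluations are due to \citet{hirsch89} and, for randomized algorithms, \citet{chen07}. We follow their idea of hiding the solution at the end of a long path. We need a tight bound for noisy evaluations, which we obtain from a stopped version of the relational adversary method of \citet{aaronson06}.

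\section{Problem Setup}

The decision-maker knows a set of models $\Theta\subset\R^d$, a loss $g_0(\theta;Z)$, and constraint functions $g_1(\theta;Z),\dots,g_m(\theta;Z)$, where $m\ge1$. Known convex constraints that do not involve $Z$ are included in $\Theta$ and do not count toward $m$. In round $t$, the decision-maker deploys $\theta_t\in\Theta$ and observes one fresh sample $Z_t\sim\D(\theta_t)$. The map $\D$ is unknown, and we assume only that it is measurable. Every deployment counts toward regret and violations.

A \emph{mixture} is a finitely supported distribution $\mu$ on $\Theta$. For $i=0,\dots,m$, let
\[
P_i(\mu):=\E_{\theta\sim\mu}\E_{Z\sim\D(\theta)}\,g_i(\theta;Z),\qquad
R_i(\theta',\mu):=\E_{\theta\sim\mu}\E_{Z\sim\D(\theta)}\,g_i(\theta';Z).
\]
Thus $P_0$ is the performative risk, and $R_i$ evaluates another model $\theta'$ on the data induced by $\mu$. The models that are feasible on these data form the set $\mathcal F(\mu):=\{\theta'\in\Theta:R_i(\theta',\mu)\le0\ \forall i\in[m]\}$, where $[m]=\{1,\dots,m\}$. Let $\widehat\mu_T$ be the empirical distribution of $\theta_1,\dots,\theta_T$. The \emph{regret} and the \emph{constraint violations} are
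\[
\Reg(T):=T\Big(P_0(\widehat\mu_T)-\min_{\theta'\in\mathcal F(\widehat\mu_T)}R_0(\theta',\widehat\mu_T)\Big),\qquad
\Vio_i(T):=T\,P_i(\widehat\mu_T),\quad i\in[m].
\]
We control them together through $\Err(T):=\max\{0,\Reg(T),\Vio_1(T),\dots,\Vio_m(T)\}$. Equivalently, $\Err(T)=T\cdot\Gap(\widehat\mu_T)$, where
\[
\Gap(\mu):=\max\Big\{0,\ P_0(\mu)-\min_{\theta'\in\mathcal F(\mu)}R_0(\theta',\mu),\ P_1(\mu),\dots,P_m(\mu)\Big\}.
\]
A mixture is \emph{$\epsilon$-stable} if $\Gap(\mu)\le\epsilon$. Without constraints this is the notion of \citet{farina26a}. For a single model and $\epsilon=0$ it is the constrained equilibrium of \citet{wang23}.

\begin{example}[\textbf{Capacity Planning with Induced Demand}]\label{ex:capacity}
An operator installs capacity $\theta_i$ at each of $m$ sites and pays a convex cost. The demand $Z_i$ at site $i$ depends on all capacities, because users move between sites and enter or leave the market. The constraints $g_i(\theta;Z)=Z_i-\theta_i$ require capacity to cover demand on average. Sublinear $\Err(T)$ means that, asymptotically, demand was covered and no fixed plan covers the same demand more cheaply.
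\end{example}

\begin{remark}
Sublinear regret against the performative optimum is impossible for arbitrary $\D$, since one hidden model may induce a uniquely favorable distribution. The two benchmarks are nevertheless linked. Given a matrix $\widehat A$, regard $(\theta,Z)$ as the data point and replace $g_i(\theta';Z)$ by $g_i(\theta';Z+\widehat A(\theta'-\theta))$. This leaves every $P_i$ unchanged. If $\D$ is a location family with matrix $\widehat A$, then $\Reg(T)$ becomes the regret against the performative optimum used by \citet{yan23}. Our upper bounds apply whenever the modified functions meet the assumptions of \S\ref{sec:analysis}, whether or not this response model is correct.
\end{remark}

\section{Primal-Dual Bisection Algorithm}

We treat two regimes, made precise in \S\ref{sec:analysis}. In the \emph{convex case}, all functions are convex and the constraints are feasible. In the \emph{strongly convex case}, the loss is also $\gamma$-strongly convex and the constraints have a Slater margin $\rho$. The algorithm has an accuracy parameter $\epsilon\in(0,1/6]$, a block length $K$, and a grid size $n$ that is a power of two.

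\subsection{Fixed-Multiplier Framework}

A point $y\in[-1,1]^m$ encodes multipliers by its positive part $y^+$ and slacks by its negative part $y^-=(-y)^+$. Its Lagrangian is $\mathcal L_y(\theta;Z):=\sum_{i=0}^m w_i(y)g_i(\theta;Z)$, where
\[
w_i(y):=y_i^+\quad(i\in[m]),\qquad
w_0(y):=\begin{cases}1-\|y^+\|_\infty&\text{in the convex case,}\\ \rho/4&\text{in the strongly convex case.}\end{cases}
\]
Letting $w_0$ vanish at the outer boundary removes the need for a Slater point in the convex case.

To \emph{evaluate} a grid point $v\in\frac1n\mathbb Z^m\cap[-1,1]^m$, we spend a block of $K$ rounds on projected stochastic gradient descent, started anywhere in $\Theta$:
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta\nabla_\theta\mathcal L_v(\theta_k;Z_k)\big),\qquad Z_k\sim\D(\theta_k),\qquad\eta=\frac1{(m+1)\sqrt K}.
\end{equation}
We store the empirical distribution $\mu_v$ of the $K$ deployed models and the vector $\widehat P(v)\in[-1,1]^m$ with entries $\widehat P_i(v)=\frac1K\sum_k g_i(\theta_k;Z_k)$. No grid point is evaluated twice.

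The vectors $\widehat P(v)$ can vary arbitrarily between neighboring grid points. We obtain a continuous map by mixing. Divide every grid cell into simplices by the standard Kuhn triangulation, and write $y=\sum_v\alpha_v(y)v$ in barycentric coordinates. Define
\[
\mu_y:=\sum_v\alpha_v(y)\mu_v,\qquad \widehat P(y):=\sum_v\alpha_v(y)\widehat P(v),\qquad H(y):=\widehat P(y)-3\epsilon\one+2y^-.
\]
The map $H$ is affine on each simplex. At a zero of $H$, every estimated constraint value is at most $3\epsilon$, with equality whenever its multiplier is positive.

\subsection{Algorithm Design for the Multiplier Search}

Since $-H$ need not be monotone, we cannot rely on dual ascent. We use the Brouwer degree instead. If $H$ has no zero on the boundary of a box, its degree on the box is an integer determined by its boundary values, and a nonzero degree guarantees a zero inside. Algorithm~\ref{alg} repeatedly halves a box of odd degree. It then replays the mixture that it has found.

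\begin{algorithm}[t]
\caption{Primal-Dual Bisection Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mathcal B=[-1,1]^m$ and evaluate all grid points of $\partial\mathcal B$ by \eqref{eq:sgd}.
\STATE If $H$ vanishes somewhere on $\partial\mathcal B$ or has even degree on $\mathcal B$, abort and play arbitrarily.
\WHILE{$\mathcal B$ is not a single grid cell}
\STATE Cut $\mathcal B$ in half across a longest side, and evaluate all grid points on the cut.
\STATE If $H$ has a zero $y$ on the cut, go to Step 9.
\STATE Replace $\mathcal B$ by the half on which $H$ has odd degree.
\ENDWHILE
\STATE Find a zero $y$ of $H$ in $\mathcal B$.
\STATE Let $T_0$ be the number of rounds used. Deploy each $\theta$ in the support of $\mu_y$ for $\lfloor(T-T_0)\mu_y(\theta)\rfloor$ rounds, and fill the remaining rounds arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Finding a zero on a simplex is a linear program. The parity of the degree is the parity of the number of boundary simplices whose image meets a generic ray. For fixed $m$, the running time is therefore polynomial, given subgradients and projections onto $\Theta$.
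\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

We first bound the error of a block, then show that zeros of $H$ give stable mixtures, and finally count the rounds spent on the search. None of the following assumptions restricts how $\D(\theta)$ varies with $\theta$.

\begin{assump}[\textbf{Convexity and Boundedness}]\label{as:convex}
The set $\Theta$ is a closed convex subset of the Euclidean unit ball. For $i=0,\dots,m$ and every $z$, the function $g_i(\cdot;z)$ is convex, takes values in $[-1,1]$, and has a measurable subgradient $\nabla_\theta g_i(\theta;z)$ of norm at most $1$.
\end{assump}

\begin{assump}[\textbf{Feasibility}]\label{as:feasible}
For every mixture $\mu$, the set $\mathcal F(\mu)$ is nonempty.
\end{assump}

\begin{assump}[\textbf{Strong Convexity and Slater Margin}]\label{as:strong}
There are known constants $\gamma>0$ and $\rho\in(0,1]$ such that $g_0(\cdot;z)$ is $\gamma$-strongly convex for every $z$, and for every mixture $\mu$ some $\theta'\in\Theta$ has $R_i(\theta',\mu)\le-\rho$ for all $i\in[m]$.
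\end{assump}

Assumption~\ref{as:feasible} says only that the benchmark is well defined. The convex case means Assumptions~\ref{as:convex} and~\ref{as:feasible}, and there we set $\gamma=0$. The strongly convex case adds Assumption~\ref{as:strong}. With $\iota:=\ln(2(m+2)T^2)$, we take $K=\lceil324(m+1)^2\iota/\epsilon^2\rceil$. We let $n$ be the least power of two with
\begin{equation}\label{eq:n}
n\ge\frac{4(m+1)}{\epsilon}\quad\text{(convex case)},\qquad n^2\ge\frac{4m^2}{\gamma\rho\epsilon}\quad\text{(strongly convex case)}.
\end{equation}

\begin{lemma}[\textbf{Accuracy of a Block}]\label{lem:block}
With probability at least $1-1/T$, each of the first $T$ evaluated grid points $v$ satisfies, for all $\theta'\in\Theta$,
\begin{align}
\max_{i\in[m]}|\widehat P_i(v)-P_i(\mu_v)|&\le\epsilon,\label{eq:est}\\
\sum_{i=0}^m w_i(v)\big(P_i(\mu_v)-R_i(\theta',\mu_v)\big)&\le\frac\epsilon2-\frac{\gamma w_0(v)}2\,\E_{\theta\sim\mu_v}\|\theta-\theta'\|_2^2.\label{eq:block}
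\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:block}. The next lemma is deterministic, so any procedure that delivers \eqref{eq:est} and \eqref{eq:block} can replace gradient descent.

\begin{lemma}[\textbf{Zeros of $H$ Are Stable}]\label{lem:zero}
Let $y\in[-1,1]^m$, and suppose that \eqref{eq:est} and \eqref{eq:block} hold at every $v$ with $\alpha_v(y)>0$.
\begin{enumerate}
\item If $y$ is on the boundary of the cube, then $H(y)$ is not a nonnegative multiple of $y$.
\item If $H(y)=0$, then every mixture $\nu$ within total variation distance $\epsilon/2$ of $\mu_y$ has $\Gap(\nu)\le5\epsilon$ in the convex case and $\Gap(\nu)\le6\epsilon/\rho$ in the strongly convex case.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Cost of the Search}]\label{lem:search}
Algorithm~\ref{alg} evaluates at most $m(3+\log_2n)(2n+1)^{m-1}$ grid points. If \eqref{eq:est} and \eqref{eq:block} hold at all of them, it does not abort and it finds a zero of $H$.
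\end{lemma}
Appendices~\ref{app:zero} and~\ref{app:search} prove these two lemmas and combine them into the following theorem.

\begin{framed}
\begin{theorem}\label{thm:upper}
Let $T\ge2$. For a suitable $\epsilon$ and every distribution map, Algorithm~\ref{alg} satisfies, with probability at least $1-1/T$,
\[
\Err(T)\le\begin{cases}C\,T^{\frac{m+1}{m+2}}\ln T&\text{in the convex case,}\\[2pt] C\,T^{\frac{m+3}{m+5}}\ln T&\text{in the strongly convex case.}\end{cases}
\]
The constant $C$ depends only on $m$ in the first case, and only on $m,\gamma,\rho$ in the second.
\end{theorem}
\end{framed}

\begin{remark}
With a Slater margin $\rho$, the cumulative violations can be removed in both cases. Let $B$ be the bound of Theorem~\ref{thm:upper} for margin $\rho/4$, and let $T$ be so large that $\xi:=2B/T\le\rho/2$. Run the algorithm with the constraints $(g_i+\xi)/2$. Then $\Vio_i(T)\le2B-\xi T=0$. Any feasible comparator becomes feasible for the tightened constraints after moving a fraction $\xi/\rho$ of the way to a Slater point. Hence $\Reg(T)\le(1+4/\rho)B$.
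\end{remark}

\section{Lower Bounds}

We now show that no algorithm improves either exponent. The argument starts from a search problem. For a field $G:\R^m\to[-1,1]^m$ and $a\in(0,1/2]$, a \emph{noisy query} at $x$ returns $Y\in\{-1,1\}^m$ with independent coordinates and mean $aG(x)$. Throughout, $r:=1/200$.

\begin{lemma}[\textbf{Locating a Hidden Zero}]\label{lem:hidden}
There are $c,L,n_0>0$, depending only on $m$, such that for each integer $n\ge n_0$ there is a finitely supported random pair $(G,s)$, with $s\in\R^m$, that always satisfies:
\begin{enumerate}
\item[(G1)] $\|G(x)-G(x')\|_\infty\le Ln\|x-x'\|_\infty$ for all $x,x'$;
\item[(G2)] $\|G(x)\|_\infty=1$ whenever $\|x-s\|_\infty\ge1/n$;
\item[(G3)] $G_i(x)=-\operatorname{sign}(x_i)$ whenever $|x_i|\ge1$.
\end{enumerate}
Any adaptive randomized algorithm that makes at most $cn^{m-1}/a^2$ noisy queries outputs $\widehat s$ with $\|\widehat s-s\|_\infty\le r$ with probability at most $3/4$. The same holds for at most $cn^{m-1}$ exact evaluations of $G$.
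\end{lemma}
The proof is in Appendix~\ref{app:hidden}. The next lemma shows that performative constraints force a stable mixture to concentrate, so that mixing cannot bypass the search. We say that $\D$ is \emph{$\kappa$-sensitive} if $\mathcal W_1(\D(\theta),\D(\theta'))\le\kappa\|\theta-\theta'\|_2$, where $\mathcal W_1$ is the Wasserstein-1 distance.

\begin{lemma}[\textbf{Stable Mixtures Reveal the Zero}]\label{lem:embed}
Fix $m\ge1$, $\kappa>0$ and $p\in\{1,2\}$, and let constants depend on $m$ and $\kappa$. For all small $\epsilon$ there are parameters
\[
a=\Theta(\epsilon),\qquad \delta=\begin{cases}\Theta(\epsilon\ln(1/\epsilon))&\text{if }p=1,\\ \Theta(\epsilon)&\text{if }p=2,\end{cases}\qquad n=\Theta(\delta^{-1/p}),
\]
a model set, functions $g_0,\dots,g_m$, and a map $\theta\mapsto x(\theta)\in[-2,2]^m$ such that each pair $(G,s)$ of Lemma~\ref{lem:hidden} defines a distribution map $\D_G$ with the following properties.
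\begin{enumerate}
\item A sample from $\D_G(\theta)$ can be generated from one noisy query at $x(\theta)$.
\item Every $\epsilon$-stable mixture gives mass $\mathcal O(\delta)$ to the models with $\|x(\theta)-s\|_\infty>r$.
\item Assumption~\ref{as:convex} holds, the constraints are affine in the model, and they have a Slater margin that depends only on $m$. If $p=1$, the loss is linear. If $p=2$, then $d=m+1$, the loss is a quadratic that does not depend on $z$ and whose strong convexity parameter is a positive function of $m$ alone, the constraints are $1$-Lipschitz in $z$, and $\D_G$ is $\kappa$-sensitive.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:embed}. By this lemma, a learner with $\Err(T)\le\epsilon T$ spends only $\mathcal O(\delta T)$ rounds far from $s$. It must therefore locate $s$ within its first $\mathcal O(\delta T)$ rounds. Comparing this with Lemma~\ref{lem:hidden} gives the next two results, proved in Appendix~\ref{app:lower}.

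\begin{framed}
\begin{theorem}\label{thm:lower}
Fix $m\ge1$ and $\kappa>0$. There is $c>0$ such that, for all large $T$ and every algorithm:
\begin{enumerate}
\item on some instance of the convex case, with a linear loss, affine constraints, and a Slater margin depending only on $m$,
\[\Pr\big(\Err(T)\ge c\,T^{\frac{m+1}{m+2}}/\ln T\big)\ge1/4;\]
\item on some $\kappa$-sensitive instance of the strongly convex case, with $d=m+1$ and with $\gamma,\rho$ depending only on $m$,
\[\Pr\big(\Err(T)\ge c\,T^{\frac{m+3}{m+5}}\big)\ge1/4.\]
\end{enumerate}
\end{theorem}
\end{framed}

\begin{corollary}[\textbf{Samples and Deployments}]\label{cor:samples}
Fix $m\ge1$, and $\gamma,\rho$ as in Theorem~\ref{thm:lower}. The number of samples needed to output an $\epsilon$-stable mixture with probability above $3/4$ is $\widetilde\Theta(\epsilon^{-(m+1)})$ in the convex case and $\widetilde\Theta(\epsilon^{-(m+3)/2})$ in the strongly convex case. In the latter case, $\Omega(\epsilon^{-(m-1)/2})$ deployments are necessary for any fixed sensitivity $\kappa>0$, even if each deployment reveals $\D(\theta)$ exactly.
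\end{corollary}

\begin{remark}
The strongly convex instances are small variants of Example~\ref{ex:capacity}. They show that Slater's condition cannot replace the singular value condition of \citet{wang23}, at least when $\Theta$ is a box. For $m\ge2$, no positive sensitivity threshold depending only on $m,\gamma,\rho$ guarantees linear convergence of any method.
\end{remark}

Algorithm~\ref{alg} uses the horizon $T$. The doubling trick does not remove this dependence, because an average of stable mixtures need not be stable. The last theorem, proved in Appendix~\ref{app:horizon}, shows that no other method gives a guarantee at all horizons at once.

\begin{theorem}\label{thm:horizon}
Let $f(t)=o(t)$. For every algorithm there is an instance of the convex case, with $m=1$, $d=2$ and a constant Slater margin, on which $\Pr(\Err(t)>f(t)\text{ for some }t)\ge1/3$.
\end{theorem}

\section{Conclusions}

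We have determined the minimax exponent of regret and constraint violations under $m$ performative constraints when the distribution map is arbitrary. It is $(m+1)/(m+2)$ for convex losses and $(m+3)/(m+5)$ for strongly convex losses with a Slater margin. The problem thus lies strictly between unconstrained performative prediction and its adversarial counterpart. The results concern the stability benchmark and cumulative violations. The upper and lower bounds differ by logarithmic factors, and the convex lower bound uses a dimension that grows with $T$. The dependence of the constants on $m$ and the exact convex rate in a fixed dimension remain open.

\appendix

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

\begin{fact}[{\citealp[Theorem 3.5]{pinelis94}}]\label{fact:pinelis}
If $\xi_1,\dots,\xi_K$ are martingale differences in a Hilbert space with $\|\xi_k\|\le b$, then $\Pr(\|\sum_k\xi_k\|>b\sqrt{2K\iota})\le2e^{-\iota}$.
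\end{fact}

Condition on the history before the block at $v$. Let $s_k$ be the stochastic subgradient in \eqref{eq:sgd}, and let $\bar s_k$ be its conditional mean given the past. Both have norm at most $m+1$. The standard bound for online gradient descent \citep{zinkevich03} gives, for all $\theta'\in\Theta$,
\[
\sum_k\langle s_k,\theta_k-\theta'\rangle\le\frac2\eta+\frac\eta2K(m+1)^2=\frac52(m+1)\sqrt K.
\]
Put $\xi_k=\bar s_k-s_k$. Then $\sum_k\langle\xi_k,\theta_k-\theta'\rangle\le\sum_k\langle\xi_k,\theta_k\rangle+\|\sum_k\xi_k\|_2$. Apply Fact~\ref{fact:pinelis} to these two sums with $b=2(m+1)$, and to the $m$ sums $K(\widehat P_i(v)-P_i(\mu_v))$ with $b=2$. Outside an event of probability $2(m+2)e^{-\iota}=T^{-2}$, we obtain \eqref{eq:est} and, for all $\theta'$,
\[
\frac1K\sum_k\langle\bar s_k,\theta_k-\theta'\rangle\le\Big(\frac52+4\sqrt2\Big)(m+1)\sqrt{\iota/K}\le\frac\epsilon2.
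\]
The function $\mathcal L_v(\cdot;z)$ is $\gamma w_0(v)$-strongly convex, so
\[
\E_{Z\sim\D(\theta_k)}\big[\mathcal L_v(\theta_k;Z)-\mathcal L_v(\theta';Z)\big]\le\langle\bar s_k,\theta_k-\theta'\rangle-\frac{\gamma w_0(v)}2\|\theta_k-\theta'\|_2^2.
\]
Averaging over $k$ gives \eqref{eq:block}. A union bound over $T$ blocks completes the proof. \qed

\section{Proof of Lemma \ref{lem:zero}}\label{app:zero}

We first show that, for all $\theta'\in\Theta$,
\begin{equation}\label{eq:interp}
\sum_{i=0}^m w_i(y)\big(P_i(\mu_y)-R_i(\theta',\mu_y)\big)\le\epsilon.
\end{equation}
Let $\alpha_v(y)>0$. Then $\|y-v\|_\infty\le1/n$, so $|w_i(y)-w_i(v)|\le1/n$ for all $i$. Replace $w(v)$ by $w(y)$ on the left side of \eqref{eq:block}. In the convex case, this adds at most $2(m+1)/n\le\epsilon/2$. In the strongly convex case, $w_0$ does not change, and $|P_i(\mu_v)-R_i(\theta',\mu_v)|\le\Delta:=(\E_{\mu_v}\|\theta-\theta'\|_2^2)^{1/2}$ because $g_i$ is $1$-Lipschitz. By \eqref{eq:n}, the new left side is at most
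\[
\frac\epsilon2+\frac mn\Delta-\frac{\gamma\rho}8\Delta^2\le\frac\epsilon2+\frac{2m^2}{\gamma\rho n^2}\le\epsilon.
\]
Since $P_i$ and $R_i$ are linear in the mixture, averaging with weights $\alpha_v(y)$ proves \eqref{eq:interp}. Write $\lambda=y^+$ and $P=(P_i(\mu_y))_{i\in[m]}$. Averaging \eqref{eq:est} gives $\|\widehat P(y)-P\|_\infty\le\epsilon$.

\emph{Part 1.} If $y_i=-1$ for some $i$, then $H_i(y)\ge-1-3\epsilon+2>0$, which proves the claim. Otherwise $\|\lambda\|_\infty=1$, and we show that $\lambda^\top P\le\epsilon$. In the convex case, $w_0(y)=0$, and this follows from \eqref{eq:interp} with $\theta'\in\mathcal F(\mu_y)$. In the strongly convex case, a Slater point for $\mu_y$ gives $\lambda^\top P\le\epsilon+\rho/2-\rho\|\lambda\|_1\le\epsilon$. As $\lambda^\top y^-=0$ and $\|\lambda\|_1\ge1$,
\[
\lambda^\top H(y)\le\epsilon+\epsilon\|\lambda\|_1-3\epsilon\|\lambda\|_1<0.
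\]
Since $\lambda^\top y\ge0$, the claim follows.

\emph{Part 2.} If $H(y)=0$, then $\widehat P(y)=3\epsilon\one-2y^-$. Hence $P_i(\mu_y)\le4\epsilon$ for $i\in[m]$, and $\lambda^\top P\ge2\epsilon\|\lambda\|_1$. Passing from $\mu_y$ to $\nu$ changes each $P_i$ and $R_i$ by at most $\epsilon$, so $P_i(\nu)\le5\epsilon$ for $i\in[m]$.

Let $\theta'\in\mathcal F(\nu)$. Then $R_i(\theta',\mu_y)\le\epsilon$ for $i\in[m]$, and \eqref{eq:interp} gives
\[
w_0(y)\big(P_0(\mu_y)-R_0(\theta',\mu_y)\big)\le\epsilon(1-\|\lambda\|_1).
\]
In the convex case, the right side is at most $\epsilon w_0(y)$, and $w_0(y)>0$ by Part 1. So $P_0(\mu_y)-R_0(\theta',\mu_y)\le\epsilon$. In the strongly convex case, the same difference is at most $4\epsilon/\rho$. Passing to $\nu$ adds at most $2\epsilon$. \qed

\section{Proofs of Lemma \ref{lem:search} and Theorem \ref{thm:upper}}\label{app:search}

\begin{proof}[Proof of Lemma \ref{lem:search}]
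The cube has $2m$ facets, and there are at most $m\log_2(2n)$ cuts. Each facet or cut contains at most $(2n+1)^{m-1}$ grid points, which gives the count. Each is a union of faces of the triangulation, so its grid points determine $H$ on it.

By Part 1 of Lemma~\ref{lem:zero}, the homotopy $(1-\tau)H(y)-\tau y$, $\tau\in[0,1]$, has no zero on the boundary of the cube. So the initial degree is $(-1)^m$, and the algorithm does not abort. If a cut contains no zero, the degrees of the two halves add up to the degree of the box, so exactly one of them is odd. A final cell has all its vertices evaluated and has odd degree. It therefore contains a zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $q=m-1$ in the convex case and $q=(m-1)/2$ in the strongly convex case. For $\epsilon\in[1/T,1/6]$, Lemma~\ref{lem:search} and the choices of $K$ and $n$ give
\begin{equation}\label{eq:cost}
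T_0+(m+1)K\le C_1\epsilon^{-(q+2)}\ln^2T
\end{equation}
for a constant $C_1\ge2$. Set $\epsilon=(2C_1\ln^2T/T)^{1/(q+3)}$, which is at least $1/T$. If $\epsilon>1/6$, arbitrary play has $\Err(T)\le2T\le12\epsilon T$. Otherwise the right side of \eqref{eq:cost} equals $\epsilon T/2$, so the search ends before the horizon.

Work on the event of Lemma~\ref{lem:block}. The mixture $\mu_y$ has at most $(m+1)K$ atoms, so Step 9 ensures
\[
\sum_\theta\min\{\widehat\mu_T(\theta),\mu_y(\theta)\}\ge\frac{T-T_0-(m+1)K}{T}\ge1-\frac\epsilon2.
\]
Part 2 of Lemma~\ref{lem:zero} applies with $\nu=\widehat\mu_T$ and bounds $\Err(T)$ by $5\epsilon T$ or $6\epsilon T/\rho$. Finally, $1-1/(q+3)$ equals $(m+1)/(m+2)$ in the first case and $(m+3)/(m+5)$ in the second.
\end{proof}

\section{Proof of Lemma \ref{lem:hidden}}\label{app:hidden}

Define a base field by $G^0_i(x)=-\max\{-1,\min\{1,2nx_i\}\}$. Two $\{-1,1\}$-valued variables with means $u,u'$ have KL divergence at most $(u-u')^2/(1-u'^2)$. Hence the answers to one noisy query under any two fields have KL divergence at most $6ma^2$.

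For $m=1$, let $s$ be uniform on $\{-1/2,1/2\}$ and let $G(x)=G^0(x-s)$. Properties (G1)--(G3) are immediate. By Pinsker's inequality, $1/(12a^2)$ noisy queries leave a total variation distance of at most $1/2$ between the two cases. So the success probability is at most $3/4$. The claim about exact evaluations is trivial for $c<1$. From now on, $m\ge2$.

\subsection{A Random Walk with Bounded Congestion}

For $k\in V:=\{0,\dots,n-1\}^m$, let $\Omega_k=\frac1n(k+[-\frac12,\frac12]^m)$ be the \emph{cell} of $k$. Put $\beta=m/n^{m-1}$ and $N=\lfloor1/(100\beta)\rfloor$. We take $n_0$ so large that $N\ge2$ and $n\ge100$.

Let $W_0=0$, and let the \emph{waypoints} $W_1,\dots,W_N$ be independent and uniform on $V$. For $0\le l<N$, \emph{leg} $l$ walks from $W_l$ to $W_{l+1}$ through adjacent cells, correcting the coordinates in the order $1,\dots,m$. The leg \emph{reserves} one grid line in each direction, even if it does not move in that direction. Its line in direction $j$ has its first $j-1$ coordinates from $W_{l+1}$ and its last $m-j$ coordinates from $W_l$.

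Two legs \emph{collide} if they reserve the same line. The sequence $W$ is \emph{admissible} if no two of its legs collide. In that case each cell is visited by at most $m$ legs, and each face between two cells is crossed at most once.

Consider legs $W_{l_1}\to W_{l_2}$ and $W_{l_3}\to W_{l_4}$ with $l_1\ne l_3$ and $l_2\ne l_4$. A collision in a given direction requires $m-1$ equalities in distinct coordinates. These are independent and each has probability $1/n$. So the two legs collide with probability at most $\beta$.

\begin{fact}[{Local lemma; \citealp[Section 2]{haeupler11}}]
Let $\mathcal A$ be a finite family of events determined by independent variables. For an event $E$, let $\Gamma(E)$ be the set of other events in $\mathcal A$ that share a variable with $E$. Suppose that $\chi\in(0,1)$ satisfies $\Pr(A)\le\chi(1-\chi)^{|\Gamma(A)|}$ for all $A\in\mathcal A$. Then with positive probability no event of $\mathcal A$ occurs. Conditionally on this, any event $E$ has probability at most $\Pr(E)(1-\chi)^{-|\Gamma(E)|}$.
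\end{fact}

Apply this to the collision events with $\chi=2\beta$. An event determined by at most four waypoints has $|\Gamma|\le8N$, and $(1-2\beta)^{8N}\ge1-16\beta N\ge1/2$. So admissible sequences exist, and
\begin{equation}\label{eq:lll}
\Pr(E\mid W\text{ admissible})\le2\Pr(E)\quad\text{if $E$ is determined by at most four waypoints.}
\end{equation}
From now on, $W$ is uniform on the admissible sequences, and $s=W_N/n$.

\subsection{From the Walk to the Field}

Let $S=\{u\in\R^m:\|u\|_\infty=1\}$, a topological $(m-1)$-sphere. We use the fact that the degree gives an isomorphism $\pi_{m-1}(S)\cong\mathbb Z$ \citep[Corollary 4.25]{hatcher02}. All maps from a cube to $S$ below can be taken to be Lipschitz. Indeed, a continuous map that is Lipschitz on the boundary can be approximated uniformly by Lipschitz maps with the same boundary values, and then divided by its sup norm pointwise.

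The base field maps the boundary of every cell into $S$. The degree is $(-1)^m$ on $\partial\Omega_0$, where $G^0(x)=-2nx$. It is $0$ for all other cells, because $G^0$ maps them entirely into $S$. We set $G=G^0$ outside the union of the cells and on every face that the walk does not cross.

Suppose the walk crosses the face $f$ from $\Omega_k$ into $\Omega_{k'}$. A map $f\to S$ that agrees with $G^0$ on the relative boundary of $f$ can be glued to $G^0|_f$. This gives a map from an $(m-1)$-sphere to $S$, and every integer occurs as its degree. Replacing $G^0|_f$ by the new map changes the degrees on $\partial\Omega_k$ and $\partial\Omega_{k'}$ by this integer, with opposite signs, since the two cells orient $f$ oppositely. We choose $G|_f$ so that the degree on $\partial\Omega_{k'}$ changes by $(-1)^m$.

The changes from different faces add. So the degree of $G$ on $\partial\Omega_k$ is
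\[
(-1)^m\big(\one\{k=0\}+\#\text{entries into }\Omega_k-\#\text{exits from }\Omega_k\big)=(-1)^m\,\one\{k=W_N\}.
\]
For $k\ne W_N$, the degree is zero, and we extend $G$ to a Lipschitz map $\Omega_k\to S$. On the remaining cell, we take any Lipschitz extension with values in $[-1,1]^m$. This gives (G2). All cells lie in $(-1,1)^m$, which gives (G3).

After translation and scaling by $n$, the field $G^0$ on $\Omega_k$ depends only on which coordinates of $k$ vanish. Each face is uncrossed or crossed in one of two directions. So only finitely many face patterns and cell patterns occur, from a list that depends only on $m$. Fix one map for each pattern. Then (G1) holds with $L=L(m)$. Moreover, \emph{$G$ on a given cell depends only on how the walk crosses the faces of that cell}.

\subsection{A Switching Argument}

Draw indices $0\le i<j\le N-1$ uniformly and independently of $W$, and let $\omega=(W,i,j)$. Its \emph{partner} is $\omega'=(W',i,i+N-j)$, where
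\[
W'=(W_0,\dots,W_i,\ W_{j+1},\dots,W_N,\ W_{i+1},\dots,W_j).
\]
The partner of $\omega'$ is $\omega$. The two walks have the same legs, except for legs $i$ and $j$ of $W$ and legs $i$ and $i+N-j$ of $W'$. The new endpoint is $s'=W_j/n$.

Call $\omega$ \emph{good} if $W'$ is admissible and $\|s-s'\|_\infty>2r$. If $W'$ is not admissible, one of its two new legs collides with another of its legs. By \eqref{eq:lll}, this has probability at most $2N\cdot2\beta\le0.04$. Applying \eqref{eq:lll} to the first coordinates of $W_j$ and $W_N$ gives $\Pr(\|s-s'\|_\infty\le2r)\le2(4r+1/n)\le0.06$. So $\omega$ is good with probability at least $0.9$. Taking partners is a bijection of the good triples, and all triples are equally likely.

Let $U(\omega)$ be the set of cells visited by legs $i$ and $j$ of $W$. For good $\omega$, the fields of $W$ and $W'$ agree outside the cells in $U(\omega)\cup U(\omega')$. Assign queries on cell boundaries to one adjacent cell by a fixed rule. Given $W$, a fixed cell belongs to $U(\omega)$ with probability at most $2m/N$.

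Fix an algorithm with at most $Q$ queries, and put $M=1+\lfloor1/(600ma^2)\rfloor$. Its run on the field of $W$ is independent of $(i,j)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\big(\text{at least $M$ queries fall in }U(\omega)\big)\le\frac{2mQ}{NM}.
\end{equation}

Fix a good $\omega$. Halt the algorithm when it issues its $(2M-1)$th query in $U(\omega)\cup U(\omega')$, before it sees the answer. By the chain rule, the laws of the halted transcript under $W$ and $W'$ have KL divergence at most $(2M-2)\cdot6ma^2\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $E_\omega$ be the event that this transcript has fewer than $M$ queries in $U(\omega)$ and that, if the run was not halted, its output is within $r$ of $s$. The events $E_\omega$ and $E_{\omega'}$ are disjoint. Indeed, a halted run has at least $M$ queries in one of the two sets, and no output is within $r$ of both $s$ and $s'$. Hence $\Pr_W(E_\omega)+\Pr_{W'}(E_{\omega'})\le1.1$. Averaging over partners gives
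\[
\E\big[\one\{\omega\text{ good}\}\,\textstyle\Pr_W(E_\omega)\big]\le0.55.
\]
If $\omega$ is good and the full run succeeds with fewer than $M$ queries in $U(\omega)$, then $E_\omega$ occurs. By \eqref{eq:markov}, the success probability is at most $0.1+0.55+2mQ/(NM)$. This is at most $3/4$ when $Q\le NM/(20m)$. Since $N\ge n^{m-1}/(200m)$ and $M\ge1/(600ma^2)$, the noisy claim follows.

For exact evaluations, use the same argument with $M=1$. The two halted transcripts then have the same law. \qed

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

We construct instances whose domains, function values and subgradients are bounded in terms of $m$ alone. Dividing the models and the functions by constants depending on $m$ then gives Assumption~\ref{as:convex}. This changes $\Gap$, $\gamma$, $\rho$ and the sensitivity only by factors depending on $m$.

In both instances, a model is $\theta=(\vartheta,b)$, where $b\in[0,1]$ is a costly slack variable. It determines a point $x=x(\theta)\in[-2,2]^m$, and the data are a function of $x$ and of the answer $Y$ to a noisy query at $x$. This gives Property 1. Fix an $\epsilon$-stable mixture $\mu$, let $\E$ denote expectation over $\theta\sim\mu$, and put $\bar b=\E b$. For each instance, we find $u\in[-2,2]^m$, $\Phi\ge0$ and $e\in\R^m$ such that
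\begin{equation}\label{eq:two}
\Phi-\sum_{i=1}^m(u_i+3)e_i+(5m+1)\bar b\le\epsilon,\qquad e_i-\bar b\le\epsilon\quad(i\in[m]).
\end{equation}
Since $u_i+3\in[1,5]$ and $e_i^+\le\epsilon+\bar b$, these inequalities imply $\Phi+\sum_ie_i^-+\bar b\le(5m+1)\epsilon$. Therefore
\begin{equation}\label{eq:small}
\Phi\le6m\epsilon,\qquad\|e\|_\infty\le7m\epsilon.
\end{equation}

\subsection{The Strongly Convex Instance ($p=2$)}

Let $\sigma\in(0,1]$ be a constant, and set $a=28m\epsilon/\sigma^2$ and $\delta=12m\epsilon/\sigma^2$. Let $\vartheta\in[-2\sigma,2\sigma]^m$, $x=\vartheta/\sigma$ and $Z=\sigma^2(x+Y)$. Define
\[
g_0(\theta';Z)=\tfrac12\|\vartheta'+3\sigma\one\|_2^2+\tfrac12b'^2+(5m+1)b',\qquad g_i(\theta';Z)=Z_i-\sigma\vartheta_i'-b'.
\]
The loss is $1$-strongly convex. By (G3), $x+aG(x)\in[-2,2]^m$. Hence $(2\sigma\one,1)$ is a Slater point with margin $1$ for every mixture.

Put $u=\E[x+aG(x)]$ and $e=\sigma^2a\,\E G(x)$. Then $P_i(\mu)=e_i-\bar b$, and the model $(\sigma u,0)$ belongs to $\mathcal F(\mu)$. Expanding the square gives
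\[
\frac{\sigma^2}2\,\E\big[\|x+3\cdot\one\|_2^2-\|u+3\cdot\one\|_2^2\big]=\frac{\sigma^2}2\,\E\|x-u\|_2^2-\sum_i(u_i+3)e_i.
\]
So \eqref{eq:two} holds with $\Phi=\frac{\sigma^2}2\E\|x-u\|_2^2$. By \eqref{eq:small}, for $p=2$,
\begin{equation}\label{eq:conc}
\E\|x-u\|_\infty^p\le\delta,\qquad\|\E G(x)\|_\infty\le1/4.
\end{equation}

\subsection{The Linear Instance ($p=1$)}

Here the comparator must gain the absolute deviation of $x$, in place of its variance. We arrange this with a truncated Fourier series of a function with a jump. Let $J=\lceil1/\epsilon\rceil$ and $\Lambda=\sum_{k\le J}1/k$, and set $a=28m\epsilon$ and $\delta=22m\Lambda\epsilon$. For small $\epsilon$, we have $J\ge20$ and $a\le1/(4\Lambda)$. Define unit vectors in $\R^{2J}$ by
\[
\phi(t)=\Big(\tfrac{\sin(kt/2)}{\sqrt{k\Lambda}},\tfrac{\cos(kt/2)}{\sqrt{k\Lambda}}\Big)_{k\le J},\qquad
\psi(t)=\Big(\tfrac{\cos(kt/2)}{\sqrt{k\Lambda}},\tfrac{-\sin(kt/2)}{\sqrt{k\Lambda}}\Big)_{k\le J}.
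\]
Then $\langle\phi(t),\psi(t')\rangle=h(t-t')$ for the odd function $h(t)=\frac1\Lambda\sum_{k\le J}\sin(kt/2)/k$.

The Fej\'er--Jackson inequality \citep{jackson11} states that $\sum_{k\le J}\sin(k\alpha)/k>0$ for $0<\alpha<\pi$. So $h\ge0$ on $[0,4]$. The full series sums to $(\pi-\alpha)/2$, and summation by parts bounds its tail by $1/((J+1)\sin(\alpha/2))$. Taking $\alpha=t/2$ gives
\begin{equation}\label{eq:h}
\Lambda h(t)\ge\frac12-\frac5{Jt},\qquad0<t\le4.
\end{equation}

Let $\vartheta=(\vartheta_1,\dots,\vartheta_m)$, where each $\vartheta_i$ ranges over the convex hull of $\psi([-2,2])$. The function $t\mapsto\langle\phi(t),\vartheta_i\rangle$ is nonpositive at $-2$ and nonnegative at $2$. Let $x_i$ be its smallest zero in $[-2,2]$. This is a lower semicontinuous function of $\vartheta_i$, hence measurable. Let $Z=(x,Y)$ and
\[
g_0(\theta';Z)=-\sum_{i=1}^m(x_i+3)\langle\phi(x_i),\vartheta_i'\rangle+(5m+1)b',\qquad
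g_i(\theta';Z)=\langle\phi(x_i),\vartheta_i'\rangle+Y_i-b'.
\]
The inner products vanish at the deployed model. With $e=a\,\E G(x)$, we thus have $P_0(\mu)=(5m+1)\bar b$ and $P_i(\mu)=e_i-\bar b$.

For every $x\in[-2,2]^m$, we have $h(x_i-2)+aG_i(x)\le0$. If $x_i\ge1$, both terms are nonpositive by (G3). If $x_i<1$, then \eqref{eq:h} gives $h(x_i-2)\le-1/(4\Lambda)\le-a$. In particular, $(\psi(2),\dots,\psi(2),1)$ is a Slater point with margin $1$. By the symmetric argument, $h(x_i+2)+aG_i(x)\ge0$. The intermediate value theorem now gives $u_i\in[-2,2]$ with $\E h(x_i-u_i)=-e_i$.

The model $\theta'=(\psi(u_1),\dots,\psi(u_m),0)$ therefore belongs to $\mathcal F(\mu)$. Its risk is
\[
R_0(\theta',\mu)=-\Phi+\sum_i(u_i+3)e_i,\qquad\Phi:=\sum_i\E\big[(x_i-u_i)h(x_i-u_i)\big]\ge0.
\]
So \eqref{eq:two} holds. By \eqref{eq:h} and \eqref{eq:small}, $\E\|x-u\|_1\le2\Lambda\Phi+10m/J\le\delta$ and $\|\E G(x)\|_\infty\le1/4$. This proves \eqref{eq:conc} for $p=1$.

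\subsection{Concentration at the Hidden Zero}

In both instances, set $n=\lfloor1/(2L\delta^{1/p})\rfloor$. For small $\epsilon$, we have $n\ge\max\{n_0,2/r\}$ and $a\le1/2$. By \eqref{eq:conc} and (G1),
\[
\|G(u)\|_\infty\le\|\E G(x)\|_\infty+Ln\,\E\|x-u\|_\infty\le\tfrac14+Ln\delta^{1/p}\le\tfrac34.
\]
By (G2), $\|u-s\|_\infty<1/n\le r/2$. Markov's inequality gives $\mu(\|x-s\|_\infty>r)\le(2/r)^p\delta$, which is Property 2.

It remains to bound the sensitivity for $p=2$. Couple the answers at $x$ and $x'$ so that $\E|Y_i-Y_i'|=a|G_i(x)-G_i(x')|$. This gives
\[
\mathcal W_1(\D_G(\theta),\D_G(\theta'))\le\sigma(1+maLn)\|\theta-\theta'\|_2.
\]
Since $an=\mathcal O(\sqrt\epsilon)$, the factor is at most $2\sigma$ for small $\epsilon$. Choosing $\sigma$ small in terms of $m$ and $\kappa$ completes Property 3. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:samples}}\label{app:lower}

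\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use Lemma~\ref{lem:embed} with $p=1$ and $\epsilon=T^{-1/(m+2)}/\ln T$ for Part 1. Use it with $p=2$ and $\epsilon=c_0T^{-2/(m+5)}$ for Part 2, where $c_0>0$ is a small constant. Suppose that an algorithm has $\Pr(\Err(T)\le\epsilon T)>3/4$ for every pair $(G,s)$.

On this event, $\widehat\mu_T$ is $\epsilon$-stable. So at most $C\delta T$ rounds have $\|x(\theta_t)-s\|_\infty>r$. Let $Q=2\lceil C\delta T\rceil+1$. For large $T$, we have $Q\le T$ and $Q\le5C\delta T$. A strict majority of the points $x(\theta_1),\dots,x(\theta_Q)$ is within $r$ of $s$, and hence so is their coordinatewise median.

These $Q$ rounds can be simulated with $Q$ noisy queries. Lemma~\ref{lem:hidden} therefore forces $Q>cn^{m-1}/a^2$, that is,
\[
T\,\delta^{1+(m-1)/p}\epsilon^2\ge c_1
\]
for a constant $c_1=c_1(m,\kappa)>0$. For $p=1$, the left side is $\mathcal O(\ln^{-2}T)$. For $p=2$, it is $\mathcal O(c_0^{(m+5)/2})$. Both are contradictions for large $T$ and small $c_0$.
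\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
For the upper bounds, let $q$ be as in the proof of Theorem~\ref{thm:upper}. Run Steps 1--8 with $T=\lceil\epsilon^{-(q+4)}\rceil$ and output $\mu_y$. By \eqref{eq:cost} and Lemmas~\ref{lem:block}--\ref{lem:search}, this uses $\widetilde{\mathcal O}(\epsilon^{-(q+2)})$ samples and gives $\Gap(\mu_y)=\mathcal O(\epsilon)$ with probability at least $1-1/T$.

For the lower bounds, let $\epsilon$ be small. By Lemma~\ref{lem:embed}, the coordinatewise median of $x(\theta)$ under an $\epsilon$-stable mixture is within $r$ of $s$. Lemma~\ref{lem:hidden} then requires $\Omega(\delta^{-(m-1)/p}\epsilon^{-2})$ samples. One exact evaluation of $G$ determines $\D_G(\theta)$, so $\Omega(\delta^{-(m-1)/p})$ deployments are needed under exact feedback.
\end{proof}

\section{Proof of Theorem \ref{thm:horizon}}\label{app:horizon}

We again omit the rescaling by absolute constants. Let $\theta=(x,b)\in[-4,4]\times[0,1]$. Define three functions with values $\pm1$. The function $G^\circ$ is positive exactly on $[-4,-2)\cup[0,2)$, the function $G^{\rm R}$ exactly on $[-4,2)$, and the function $G^{\rm L}$ exactly on $[-4,-2)$.

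An instance has parameters $b^*\in[0,1]$ and $\zeta\in(0,1)$, and a type R or L. In type R, let $G(\theta)=G^{\rm R}(x)$ if $|b-b^*|\le\zeta$, and $G(\theta)=G^\circ(x)$ otherwise. Type L uses $G^{\rm L}$ in the same way. The data are $Z_1=x+G(\theta)\in[-3,3]$ and $Z_2$, which equals $b^*$ with probability $\zeta$ and a blank symbol $\perp$ otherwise. Let
\[
g_0(\theta';Z)=\tfrac12(x'+5)^2+(b'-Z_2)^2\,\one\{Z_2\ne\perp\},\qquad g_1(\theta';Z)=Z_1-x'.
\]
The choice $x'=4$ has Slater margin $1$.

Let $\mu$ be $\epsilon$-stable, and compare it with $(u,b^*)\in\mathcal F(\mu)$, where $u=\E Z_1$. We obtain $\E G\le\epsilon$ and
\[
\tfrac12\E(x-u)^2-(u+5)\E G+\zeta\,\E(b-b^*)^2\le\epsilon.
\]
Since $u+5\in[2,8]$, it follows that
\begin{equation}\label{eq:any}
|\E G|\le5\epsilon,\qquad\mathrm{Var}(x)\le18\epsilon,\qquad\E(b-b^*)^2\le9\epsilon/\zeta.
\end{equation}

Choose $t_0\ge8$ with $f(t)/t<1/149$ for all $t\ge t_0$, and let $\bar x_t$ be the mean of $x_1,\dots,x_t$. Run the algorithm in a reference environment, where always $G=G^\circ$ and $Z_2=\perp$. Suppose that $\Pr(\bar x_{t_0}\le0)\ge1/2$ there, and choose type R. Otherwise choose type L and use the mirror image of the argument below.

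Take $\zeta=1/(18t_0)$ and draw $b^*$ uniformly. The first $t_0$ rounds can be coupled to agree with the reference run except with probability $3\zeta t_0=1/6$. So for some $b^*$ we have $\Pr(\bar x_{t_0}\le0)\ge1/3$.

On this event, suppose that $\Err(t)\le f(t)$ for all $t$, and apply \eqref{eq:any} to $\widehat\mu_t$ with $\epsilon=f(t)/t$. As $t\to\infty$, the mass of $\{|b-b^*|>\zeta\}$ vanishes. Hence $\E G^{\rm R}(x)\to0$, while $\mathrm{Var}(x)\to0$. This forces $\bar x_t>3/2$ for large $t$.

After round $t_0$, the mean $\bar x_t$ moves by at most $1$ per round. So $\bar x_t\in[1/2,3/2]$ for some $t\ge t_0$. We have $G=1$ whenever $x\in[0,2)$, whatever the value of $b$. At this time, Chebyshev's inequality and \eqref{eq:any} give
\[
5\epsilon\ge\E G\ge1-8\,\mathrm{Var}(x)\ge1-144\epsilon.
\]
This contradicts $\epsilon<1/149$. \qed

\end{document}
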